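# Nearly Tight Query Bounds for Estimating the Marginals of the Multilinear Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the number of value oracle calls needed to estimate marginals of the multilinear extension of a non-negative submodular function $f$. To estimate $k$ marginals at a given point of a matroid polytope, each within relative error $\gamma$ plus additive error $\beta f(OPT)$,

$$\tilde\Theta\left(\frac{k}{(\gamma+\beta)^2}+\frac{1}{\beta(\gamma+\beta)}+\frac{\rho}{\beta^2}\right)$$

calls are necessary and sufficient. Here the marginal values of $f$ lie in $[-\underline d,\bar d]$, $\rho=\min\{1,\underline d/\bar d\}$, and $\beta\le 1/r$, where $r$ is the rank. The upper bound holds for every loopless matroid, given a constant-factor estimate of $f(OPT)$. The lower bound holds for all adaptive randomised algorithms on uniform matroids with $n$ elements, when $\operatorname{polylog}(n/\beta)\le r\le n/8$ and $\gamma\le10^{-3}$. It rules out the cheaper estimator for non-monotone functions that Segui-Gasco and Shin suggested might exist. We also give nearly tight bounds for finding the ascent direction in one step of continuous greedy.

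## 1 Introduction

The continuous greedy algorithm [1] and its measured variant [2] are standard tools for maximising a submodular function under a matroid constraint. Both follow the marginals $\Delta F_e(\mathbf y)$ of the multilinear extension. A value oracle does not supply these marginals, so they are estimated by sampling.

For monotone functions, Badanidiyuru and Vondrák [3] allow each estimate a relative error $\epsilon$ and an additive error $\epsilon f(OPT)/r$. This takes $\tilde O(r/\epsilon^2)$ samples per marginal. Segui-Gasco and Shin [4] extend their algorithm to non-monotone functions, but use a purely additive bound, which takes $\tilde O\big(\frac{r^2}{\epsilon^2}(\frac{\bar d+\underline d}{\bar d})^2\big)$ samples. They attribute their slower running time to this difference, and suggest that the mixed bound might be attainable at the monotone cost.

Later work has improved the maximisation algorithms. Terao [5] needs nearly linearly many queries in the monotone case, and Chen et al. [6] determine the optimal ratio in the non-monotone case. For the estimation problem itself, at a general point of the polytope, we know of no better bounds than those of [3, 4], and of no lower bound. At $\mathbf y=(\frac12,\dots,\frac12)$ one call can be reused for all coordinates [7], but that method deteriorates as coordinates approach zero.

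Our contribution is to settle the cost of estimation, and of choosing an ascent direction, up to polylogarithmic factors. With additive error $\epsilon f(OPT)/r$ per element, the bounds are as follows.

| Task | No relative error | Relative error $\epsilon$, monotone $f$ | Relative error $\epsilon$, general $f$ |
|---|---|---|---|
| One marginal | $r^2/\epsilon^2$ | $r/\epsilon^2$ | $(r+\rho r^2)/\epsilon^2$ |
| All marginals | $nr^2/\epsilon^2$ | $n/\epsilon^2$ | $(n+\rho r^2)/\epsilon^2$ |
| Ascent direction | $nr^2/\epsilon^2$ | $n/\epsilon^2$ | $n/\epsilon^2$ |

The lower bounds (Theorems 3.3 and 3.4) assume $\operatorname{polylog}(n/\epsilon)\le r\le n/8$ and $\epsilon\le10^{-3}$. The upper bounds (Theorems 5.4 and 5.5) use a constant-factor estimate of $f(OPT)$. Three consequences stand out.

- Once $\underline d=\Omega(\bar d)$, allowing a relative error saves at most a polylogarithmic factor on a single marginal. The estimator suggested in [4] therefore does not exist.
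- Without a relative error, finding one ascent direction can take $\tilde\Omega(n^3)$ calls, even for monotone $f$ and constant $\epsilon$.
- With a relative error, all $n$ marginals of a monotone function cost a factor $r$ less than sampling them as in [3]. For non-monotone functions the same task can be quadratic in $n$.

**Definitions.** Let $E$ have $n\ge2$ elements and let $f:2^E\to\mathbb R^+$ be submodular. Let $\mathcal M=(E,\mathcal I)$ be a loopless matroid of rank $r$, with polytope $P(\mathcal M)$. Let $OPT$ maximise $f$ over $\mathcal I$, and assume $f(OPT)>0$. We write $f_S(T)=f(S\cup T)-f(S)$ and $c(T)=\sum_{i\in T}c_i$, and $x^+,x^-\ge0$ for the positive and negative parts of $x$.

The random set $R(\mathbf y)$ contains each $e$ independently with probability $y_e$. The multilinear extension and its marginals are

$$F(\mathbf y)=\mathbb E[f(R(\mathbf y))],\qquad \Delta F_e(\mathbf y)=\mathbb E[f_{R(\mathbf y)}(e)].$$

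By pipage rounding, $F(\mathbf y)\le f(OPT)$ for all $\mathbf y\in P(\mathcal M)$ [8].

Let $\underline d,\bar d\ge0$ be the least numbers with $-\underline d\le f_S(e)\le\bar d$ for all $S,e$. Note that $\bar d\le f(OPT)$. For $0\le\rho<1$, let $\mathcal F_\rho$ be the class of functions with $\underline d\le\rho\bar d$, and let $\mathcal F_1$ contain all non-negative submodular functions. Thus $\mathcal F_0$ is the monotone class.

Fix $0<\epsilon\le1$ and $0\le\gamma\le1$, and put $\beta=\epsilon/r$ and $\ell=\lceil\log_2(n/\beta)\rceil$. A tilde hides powers of $\ell$. Our two problems take a point $\mathbf y\in P(\mathcal M)$ as input.

*Estimation.* Given $U\subseteq E$ with $|U|=k\ge1$, find numbers $w_e$ such that
$$|w_e-\Delta F_e(\mathbf y)|\le\gamma|\Delta F_e(\mathbf y)|+\beta f(OPT)\quad\text{for all }e\in U.$$

*Direction.* With $W=\max_{I\in\mathcal I}\sum_{e\in I}\Delta F_e(\mathbf y)$, find $B\in\mathcal I$ such that
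$$\sum_{e\in B}\Delta F_e(\mathbf y)\ge(1-\gamma)W-\epsilon f(OPT).$$

An algorithm may query any sets adaptively, receives exact values, and must succeed with probability $2/3$ on every instance. We count its value oracle calls in the worst case. It is also given a number $v$ with $v\le f(OPT)\le5v$. Such a number can be computed with $\tilde O(n)$ calls [9], which does not affect the last two rows of the table.

Besides the inequalities of Hoeffding, McDiarmid, Bernstein and Pinsker, we use two standard facts.

**Lemma 1.1** (Chernoff). *Let $Y$ be a sum of independent variables in $[0,1]$, and let $\Lambda>0$. Each of the inequalities $Y\le2\mathbb EY+\Lambda$ and $\mathbb EY\le2Y+2\Lambda$ fails with probability at most $\exp(-\Lambda)$.*

**Lemma 1.2.** *For every $S\subseteq E$ there is a vector $c\ge0$ on $E\setminus S$, with sum at most $f(S)$, such that $f_S(T)\ge-c(T)$ for all $T\subseteq E\setminus S$. In particular, $\sum_e f_S(e)^-\le f(S)$.*

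*Proof.* Put $\phi(T)=\min_{Z\subseteq T}f(S\cup Z)$. This function is non-negative and non-increasing, and $\phi(\emptyset)=f(S)$. Applying the submodularity of $f$ to two minimisers shows that $\phi$ is submodular.

Order $E\setminus S$, and let $c_i$ be the decrease in $\phi$ when $i$ is added to its predecessors. These decreases sum to at most $f(S)$. Adding the elements of $T$ in the same order gives $f(S\cup T)\ge\phi(T)\ge f(S)-c(T)$. ∎

## 2 Hard Instances

In Sections 2 and 3 the matroid is uniform, and we assume that

$$n\text{ exceeds an absolute constant},\qquad \ell^7\le r\le n/8,\qquad\gamma\le10^{-3}.\tag{1}$$

The idea is to make a marginal an average of many hidden bits, of which each call reveals only a few. Submodularity forces a marginal to be a non-increasing function of the set. We therefore place the bits on the terms of a random formula of the kind introduced by Talagrand [10], which Belovs and Blais [11] used for query lower bounds. A concave term then restores submodularity, as in the embeddings of [12].

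Put $q=4\ell$ and $m=q^3$. By (1), $m=o(r)$ and $\beta m^2=o(1)$. Fix a set $A$ of $m$ *address* elements, and let $R$ be a uniformly random subset of $A$.

**Lemma 2.1.** *There are $q$-element sets $C_1,\dots,C_{2^q}\subseteq A$ such that $N(S)=|\{j:C_j\cap S=\emptyset\}|$ satisfies*
$$\Pr[N(R)=1]\ge\tfrac18,\qquad \Pr[N(R)>q]\le2^{-q/2}\le\beta.$$

*Proof.* Choose the sets independently and uniformly. Let $t=m-|R|$. By Hoeffding's inequality, $|2t-m|\le q^2$ except with probability $2\exp(-q/2)$. Given such an $R$, the variable $N(R)$ is binomial with $2^q$ trials and mean

$$\lambda=\prod_{i=0}^{q-1}\Big(1+\frac{2t-m-i}{m-i}\Big).$$

Each factor is within $1/(q-1)$ of $1$, so $\lambda\in[1/3,3]$ for large $q$. Hence $N(R)=1$ with probability at least $3\exp(-3)-o(1)$, and $N(R)>q$ with probability at most $3^q/q!$.

The expectation over the sets of $\Pr[N(R)=1]-2^{q/2}\Pr[N(R)>q]$ is therefore at least $3\exp(-3)-o(1)>1/8$. A choice that attains this expectation has both properties. ∎

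Fix these sets. For $\xi\in\{0,1\}^{2^q}$ and $S\subseteq A$, define

$$x_\xi(S)=\begin{cases}1&\text{if }N(S)>q,\text{ or }\xi_j=1\text{ for some }j\text{ with }C_j\cap S=\emptyset,\\0&\text{otherwise.}\end{cases}$$

This function is non-increasing in $S$, and evaluating it requires reading at most $q$ bits of $\xi$. Let $\bar x(\xi)=\mathbb E_R[x_\xi(R)]$. Let $\psi(p)$ be the mean of $\bar x(\xi)$ when the bits are independent and equal $1$ with probability $p$.

**Lemma 2.2.** *We have $\psi(p)\le p+\beta$ and $\psi(p+\eta)\ge\psi(p)+\eta/8$ for $0\le p\le p+\eta\le1$. Moreover, $\Pr[|\bar x(\xi)-\psi(p)|>\beta]\le2\exp(-2n^4)$.*

*Proof.* The first bound is a union bound, since $\mathbb E N(R)=1$. For the second, $\Pr_\xi[x_\xi(S)=1]$ is non-decreasing in $p$, and equals $p$ when $N(S)=1$. Changing one bit changes $\bar x$ by at most $2^{-q}$. McDiarmid's inequality and $\beta^22^q\ge n^4$ give the last bound. ∎

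Now fix a set $H\subseteq E\setminus A$ of $K$ *probes*. Each probe is independently *good* with probability $\pi\le1/2$, and is otherwise *bad*. Probe $e$ has its own string $\xi^e$ of independent bits. These equal $1$ with probability $p+\eta$ if $e$ is good, and $p$ if it is bad. We abbreviate $x_{\xi^e}$ to $x_e$.

Elements outside $A\cup H$ have no effect on our functions. For $S\subseteq A$, put
$$g(S)=|S|(2m+1-|S|),\qquad h(S)=1+m-|S|.$$

The first function has a single probe $e$ and a shift $a\in[0,1]$. For $T\subseteq H=\{e\}$, it is
$$f_1(S\cup T)=1+g(S)+|T|\,(x_e(S)-a).$$

The second has many probes, and reveals nothing to a call that contains two of them. For $T\subseteq H$, it is
$$f_2(S\cup T)=g(S)+\begin{cases}0&T=\emptyset,\\h(S)+x_e(S)&T=\{e\},\\2h(S)&|T|\ge2.\end{cases}$$

For both functions the input point is $\mathbf y=\frac12\mathbf 1_A$.

When $\gamma$ is large we use a simpler function $f_3$. It is $f_2$ with $A=\emptyset$, $m=0$ and $\mathbf y=\mathbf 0$, where $x_e$ is a single bit that equals $1$ exactly when $e$ is good.

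## 3 Lower Bound Analysis

We first check that these functions belong to the required classes. We then bound what an algorithm can learn about the probes, and finally show that both problems require learning that much.

**Feasibility.**

**Lemma 3.1.** *For every choice of the bits, the three functions are non-negative and submodular. The functions $f_2,f_3$ are monotone, and $f_1$ satisfies $\underline d\le a\bar d$. For $f_1,f_2$ we have $m^2\le f(OPT)\le2m^2$, and all marginal values are at most $2m$. For $f_3$ we have $1\le f(OPT)\le2$.*

*Proof.* It suffices to check, for each pair of elements, that the marginal value of one does not increase when the other is added.

The marginal value of an address element is $2(m-|S|)$ plus a term in $[-2,0]$. It lies in $[0,2m]$, and does not increase when another address element is added.

In $f_1$ the probe has marginal value $x_e(S)-a\ge-a$, which is non-increasing in $S$. Hence $\underline d\le a$, while $\bar d\ge1$.

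In $f_2$ and $f_3$, the marginal value of a new probe $e$ is $h(S)+x_e(S)$ if $T=\emptyset$, is $h(S)-x_{e'}(S)$ if $T=\{e'\}$, and is $0$ otherwise. These three values are non-negative and in non-increasing order. Each is also non-increasing in $S$, because an address element lowers $h$ by $1$ and lowers $x_{e'}$ by at most $1$.

Non-negativity and the upper bounds follow from the definitions. For the lower bound on $f(OPT)$, note that $A$ is independent and $g(A)=m(m+1)$. ∎

We may thus give the algorithm $v=m^2$, or $v=1$ for $f_3$, which reveals nothing about the bits.

**Information.** The next lemma uses the change of measure familiar from bandit lower bounds [13].

**Lemma 3.2.** *Suppose that an algorithm makes at most $Q$ calls and outputs a set $B$ with*
$$\sum_{e\in H}\big(\Pr[e\in B\mid e\text{ good}]-\Pr[e\in B\mid e\text{ bad}]\big)\ge K/4.\tag{2}$$
*For $f_1$ and $f_2$, if $0<p<p+\eta\le3/4$, then $Q\ge Kp/(64q\eta^2)$. For $f_3$, we have $Q\ge K/8$.*

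*Proof.* For $f_1$ and $f_2$, each call can be answered by reading at most $q$ bits. Let $L_e$ count the distinct bits of $\xi^e$ read in this simulation. Then $\sum_eL_e\le qQ$, and $\mathbb E[L_e\mid e\text{ bad}]\le2\mathbb EL_e$.

Fix $e$, and condition on the algorithm's coins and on the bits of the other probes. Each new bit of $\xi^e$ is an independent Bernoulli variable. The relative entropy of its law for a bad probe from its law for a good probe is at most
$$\frac{\eta^2}{(p+\eta)(1-p-\eta)}\le\frac{4\eta^2}p.$$

By the chain rule, the relative entropy between the two laws of the whole run is at most $\mathbb E[L_e\mid e\text{ bad}]\cdot4\eta^2/p$. Pinsker's inequality bounds the term of $e$ in (2) by $\sqrt{4\eta^2\,\mathbb EL_e/p}$. By Cauchy–Schwarz, $K/4\le\sqrt{4\eta^2KqQ/p}$, as required.

For $f_3$, each call reads at most one bit, and the two runs coincide until $x_e$ is read. The term of $e$ is at most $2\Pr[x_e\text{ is read}]$, so $K/4\le2Q$. ∎

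**Oracle Calls.** Put $z=\psi(p)-a$ for $f_1$, and $z=1+m/2+\psi(p)$ for $f_2$. By Lemma 2.2, conditionally on any types of the probes, with probability $1-o(1)$ every probe satisfies

$$|\Delta F_e(\mathbf y)-z|\le\beta\ \text{ if bad},\qquad \Delta F_e(\mathbf y)\ge z+\eta/8-\beta\ \text{ if good}.\tag{3}$$

**Theorem 3.3.** *Assume (1), and let $1\le k\le n$ and $0\le\rho\le1$. Estimation over $\mathcal F_\rho$ requires*
$$\Omega\left(\ell^{-13}\Big(\frac{k}{(\gamma+\beta)^2}+\frac1{\beta(\gamma+\beta)}+\frac\rho{\beta^2}\Big)\right)$$
*value oracle calls.*

*Proof.* Take $\pi=1/2$ and $U\supseteq H$. Suppose that $z\ge0$, that $\eta\ge200(\gamma z+\beta m^2)$, and that (3) holds. A correct estimate for a bad probe is at most $z+\gamma z+4\beta m^2$. A correct estimate for a good probe is at least $z-\gamma z+\eta/16-3\beta m^2$, which is larger.

Let $B$ consist of the probes whose estimates exceed the midpoint of these two bounds. Given its type, each probe is classified correctly with probability at least $2/3-o(1)\ge5/8$. Hence (2) holds. We apply this with two choices of parameters.

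*The last two terms.* Use $f_1$ with
$$p=\frac14\Big(\rho+\frac\beta{\gamma+\beta}\Big),\qquad a=\min\{\rho,\psi(p)\},\qquad\eta=10^4\beta m^2.$$
Then $f_1\in\mathcal F_\rho$ and $p+\eta\le3/4$. By Lemma 2.2,
$$0\le z\le\beta+\frac{\beta}{4(\gamma+\beta)},$$
so $\gamma z\le\beta$ and the condition on $\eta$ holds. Lemma 3.2 gives $Q=\Omega(p/(qm^4\beta^2))$, and $qm^4=\Theta(\ell^{13})$.

*The first term.* Use $f_2$ with $K=\min\{k,n-m\}\ge k/2$ and
$$p=\tfrac12,\qquad\eta=10^4(\gamma m+\beta m^2).\tag{4}$$
Here $z\le m$. If $\eta\le1/4$, Lemma 3.2 gives $Q=\Omega(k/(qm^4(\gamma+\beta)^2))$.

If $\eta>1/4$, then $\gamma=\Omega(1/m)$, so it suffices to prove $Q=\Omega(k)$. Use $f_3$ instead. Its bad and good probes have marginals $1$ and $2$, and the threshold $3/2$ separates their correct estimates. Again (2) holds, so $Q\ge K/8$. ∎

**Theorem 3.4.** *Assume (1). Direction requires $\Omega\big(\ell^{-13}n/(\gamma+\beta)^2\big)$ value oracle calls, even for monotone functions.*

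*Proof.* Use $f_2$ with the parameters (4) if $\eta\le1/4$, and use $f_3$ otherwise. Let $H=E\setminus A$, so that $K\ge7r$, and let $\pi=r/(4K)$.

With probability at least $2/3-o(1)\ge5/8$, three things happen together: the output $B$ is correct, (3) holds in the case of $f_2$, and the set $G$ of good probes has size between $0.24r$ and $0.26r$.

On this event, at least $r-m-|G|\ge|G|$ of the $r$ places in $B$ are vacant or hold bad probes. Put the elements of $G\setminus B$ into such places.

- For $f_2$, each exchange gains at least $\eta/8-2\beta\ge1000(\gamma m+\beta m^2)$. The total gain cannot exceed $\gamma W+\epsilon f(OPT)\le2r(\gamma m+\beta m^2)$.
- For $f_3$, each exchange gains at least $1$. The total gain cannot exceed $2\gamma r+2\le0.01r$.

In both cases $|G\setminus B|\le0.01r$. Hence $\mathbb E|B\cap G|\ge\frac58\cdot0.23r>0.14r$, and
$$\sum_{e\in H}\Pr[e\in B\mid e\text{ good}]=\frac{\mathbb E|B\cap G|}\pi>0.56K.$$
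On the other hand,
$$\sum_{e\in H}\Pr[e\in B\mid e\text{ bad}]\le\frac r{1-\pi}<0.29K.$$
So (2) holds, and Lemma 3.2 gives the bound as in Theorem 3.3. ∎

## 4 Algorithm

We now match these bounds for all loopless matroids, without assumption (1). Plain sampling computes every $f_R(e)$ in every sample. We instead give each element a random threshold, and locate by group testing only the elements whose marginal values exceed their thresholds. An element is retired once its estimate is accurate enough.

The thresholds follow precision sampling [14], and the stopping rule is in the spirit of [15]. Halving has been used to sample subgradients in submodular minimisation [16]. The difficulty here is that positive and negative marginal values can cancel within a group. Lemma 1.2 limits how far the negative ones can mask the positive ones. We therefore search for the positive ones first, and use their number to size the groups of the second search.

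Let $\Lambda=C\ell$ for a sufficiently large absolute integer $C$. Put $D=5(\Lambda+3)v$, $J=\lceil\log_2n\rceil$ and $t_{\max}=\lceil\Lambda^3/\beta^2\rceil$.

**Algorithm 1: Shared-Sample Estimation.** Initially all elements of $U$ are active. For $t=1,\dots,t_{\max}$, while some element is active:

1. Draw $R\sim R(\mathbf y)$. If $f(R)>D-5v$, set $Z^+=Z^-=\emptyset$ and go to step 4.
2. Let $U'$ be the set of active elements outside $R$, and let $Z^+=\mathrm{Search}(f_R,U',D)$.
3. Let $Z^-=\mathrm{Search}(-f_R,U',2D(|Z^+|+\Lambda))$.
4. For each active $e$, record $\sigma_e=\mathbf 1[e\in Z^+]-\mathbf 1[e\in Z^-]$. Let $\hat\mu_e$ and $\hat s_e$ be $D$ times the averages of $\sigma_e$ and $|\sigma_e|$ over the $t$ rounds so far.
5. Put $u=D\Lambda/t$ and $\omega_e=2\sqrt{\hat s_eu}+6u$. Put $\hat a_e=|\hat\mu_e|$ in *mode I*, and $\hat a_e=\hat s_e$ in *mode II*. If $\omega_e\le\frac12(\gamma\hat a_e+\beta v)$, retire $e$ with output $\hat\mu_e$.

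**Algorithm 2: Search$(\phi,U',V)$.**

1. Draw fresh independent thresholds $\tau_e$, uniformly from $(0,D]$. For each $e\in U'$ with $\tau_e\le D2^{-J}$, query $\phi(e)$ and report $e$ if $\phi(e)>\tau_e$.
2. For $0\le j<J$, let $\lambda_j=D2^{-j-2}$ and $U_j=\{e\in U':2\lambda_j<\tau_e\le4\lambda_j\}$. Repeat the following $\Lambda$ times. Assign the elements of $U_j$ independently and uniformly to $b=\lceil3(4V/D+\Lambda)\rceil$ buckets, and *examine* each non-empty bucket.
3. Return the reported elements.

To examine a set $T$, query $\phi(T)$ and stop if $\phi(T)\le\lambda_j$. Otherwise, if $T=\{e\}$, report $e$ when $\phi(e)>\tau_e$. If $|T|>1$, split $T$ into two nearly equal halves and examine both.

## 5 Algorithm Analysis

We analyse the search, then the accuracy of the estimates, and then the number of calls. Throughout, scale $f$ so that $f(OPT)=1$.

**Search.**

**Lemma 5.1.** *Suppose that $\phi(T)\le c'(T)$ for all $T\subseteq U'$, where $c'\ge0$. Then Search makes $O(\Lambda^3(1+(V+c'(U'))/D))$ queries in expectation.*

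*Suppose also that each $e\in U'$ has a vector $c^e\ge0$, with sum at most $V$, such that*
$$\phi(T+e)\ge\phi(e)-c^e(T)\quad\text{for all }T\subseteq U'-e.$$
*Then Search returns exactly $\{e:\phi(e)>\tau_e\}$, except with probability $2n\exp(-\Lambda)$.*

*Proof.* Step 1 makes at most one query in expectation. Consider one repetition for class $j$. The sets examined at any one depth are disjoint, so at most $c'(U_j)/\lambda_j$ of them are split. This quantity has expectation $2c'(U')/D$. The repetition therefore costs at most $b+4Jc'(U')/D$ queries in expectation. There are $J\Lambda$ repetitions in all and $J\le\Lambda$, which gives the first claim.

No element is reported wrongly, and step 1 misses nothing in its range. Fix $e$ and condition on $\tau_e$, with $e\in U_j$ and $\phi(e)>\tau_e>2\lambda_j$. The sum
$$Y=\sum_{i\in U_j-e}\min\{1,c^e_i/\lambda_j\}$$
has independent contributions from the elements $i$, and mean at most $2V/D$. By Lemma 1.1, $Y\le b/3$ except with probability $\exp(-\Lambda)$.

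Given this, in each repetition the terms that fall in the bucket of $e$ sum to less than $1$ with probability at least $2/3$. In that case the rest of the bucket has $c^e$-weight below $\lambda_j$. Every subset of the bucket that contains $e$ then has value above $\lambda_j$, so $e$ is reported. Thus $e$ is missed with probability at most $\exp(-\Lambda)+3^{-\Lambda}$. ∎

**Accuracy.** For $R\sim R(\mathbf y)$, let $X_e=f_R(e)$ if $f(R)\le D-5v$, and let $X_e=0$ otherwise. Put
$$\mu_e=\mathbb EX_e,\qquad\nu_e=\mathbb EX_e^-,\qquad s_e=\mathbb E|X_e|=\mu_e+2\nu_e.$$
Lemma 1.2 and the bounds $F(\mathbf y)\le1$ and $\bar d\le1$ give, for $f\in\mathcal F_\rho$,
$$\sum_e\nu_e\le1,\qquad\nu_e\le\rho,\qquad s_e\le2.\tag{5}$$

**Lemma 5.2.** *We have $|X_e|\le D$ and $|\mu_e-\Delta F_e(\mathbf y)|\le\beta$.*

*Proof.* A non-negative submodular function is subadditive. So if $f(R)\le D-5v$, both $f(R)$ and $f(R+e)$ lie in $[0,D]$.

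For the second claim we count flats, as in Karger's analysis of matroid sampling [17]. There are at most $n^j$ flats $\Phi$ of rank $j$, and each has $\mathbb E|R\cap\Phi|\le j$. By Lemma 1.1, except with probability
$$\sum_{j\ge1}n^j\exp(-j\Lambda)\le2n\exp(-\Lambda),$$
every flat satisfies $|R\cap\Phi|\le(\Lambda+2)\operatorname{rank}(\Phi)$. Then $|Z|\le(\Lambda+2)\operatorname{rank}(Z)$ for every $Z\subseteq R$. By Edmonds's covering theorem [18], $R$ is a union of $\Lambda+2$ independent sets, and so $f(R)\le\Lambda+2\le D-5v$.

Since $|f_R(e)|\le n$ always, the bias is at most $2n^2\exp(-\Lambda)\le\beta$. ∎

Let $a_e=|\mu_e|$ in mode I and $a_e=s_e$ in mode II, and put $\theta_e=\gamma a_e+\beta v$.

**Lemma 5.3.** *With probability at least $0.99$, Algorithm 1 outputs estimates with $|\hat\mu_e-\mu_e|\le\theta_e$ for all $e\in U$. Its expected number of calls is*
$$\tilde O\Big(k+\frac1\beta+\sum_{e\in U}\frac{s_e^2}{\theta_e^2}+\max_{e\in U}\frac{s_e}{\theta_e^2}\Big).\tag{6}$$

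*Proof.* Consider a round that reaches step 2, and put $P=\sum_{e\in U'}X_e^+$. We check the hypotheses of Lemma 5.1 for both searches.

- For $\phi=f_R$, take $c'=X^+$. Take $c^e$ from Lemma 1.2 applied to $R+e$. Its sum is at most $f(R+e)\le D$.
- For $\phi=-f_R$, take $c'$ from Lemma 1.2 applied to $R$, so that $c'(U')\le D$. Take $c^e=X^+$, whose sum is $P$.

The number of $e\in U'$ with $X_e>\tau_e$ is a sum of independent indicators with mean $P/D$. By Lemma 1.1, the value of $V$ in step 3 is therefore at least $P$, unless the first search fails or an event of probability $\exp(-\Lambda)$ occurs. Also $\mathbb E|Z^+|\le P/D$.

Given the past, a round thus costs $O\big(\Lambda^4(1+\sum_{e\text{ active}}s_e/D)\big)$ calls in expectation. Except with probability $5n\exp(-\Lambda)$, it records for every active $e$ the *ideal* value
$$\sigma_e=\mathbf 1[X_e>\tau_e]-\mathbf 1[-X_e>\tau'_e],$$
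where $\tau,\tau'$ are the thresholds of the two searches.

Define ideal values for all elements and rounds, drawing any unused thresholds for the analysis. They are independent across rounds, with $\mathbb E\sigma_e=\mu_e/D$ and $\mathbb E\sigma_e^2=s_e/D$. By Bernstein's inequality, for each $e$ and $t$ their averages satisfy
$$|\hat\mu_e-\mu_e|,\ |\hat s_e-s_e|\le\sqrt{2s_eu}+2u,\tag{7}$$
except with probability $4\exp(-\Lambda)$. For large $C$, the probability that any round errs or any instance of (7) fails is at most $1/(100nt_{\max})$. Assume that neither happens.

By (7), $|\hat s_e-s_e|\le s_e/2+3u$, and hence
$$\sqrt{2s_eu}+2u\le\omega_e\le3\sqrt{s_eu}+10u.$$
In particular, $|\hat\mu_e-\mu_e|\le\omega_e$ and $|\hat a_e-a_e|\le\omega_e$. When $e$ retires we have $\omega_e\le\frac12(\theta_e+\omega_e)$, so its error is at most $\theta_e$.

Conversely, the test in step 5 is passed whenever $\omega_e\le\theta_e/3$. So $e$ retires by round
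$$t_e=\big\lceil D\Lambda\,(324s_e/\theta_e^2+60/\theta_e)\big\rceil,$$
which is at most $t_{\max}$ for large $C$.

Finally, let $T_e\le t_{\max}$ be the number of rounds in which $e$ is active. The expected total cost is
$$O(\Lambda^4)\;\mathbb E\Big[\max_eT_e+\sum_eT_es_e/D\Big].$$
The failure event contributes $O(1)$ to this expectation. Otherwise $T_e\le t_e$, and (6) follows from $s_e/\theta_e\le1+s_e^2/\theta_e^2$. ∎

**Running Time.** Since $0\le a_e\le2$ and $v\ge1/5$, we have
$$\frac{a_e}{\theta_e}=O\Big(\frac1{\gamma+\beta}\Big),\qquad\frac{a_e}{\theta_e^2}=O\Big(\frac1{\beta(\gamma+\beta)}\Big).\tag{8}$$
In both theorems below we abort the algorithm at ten times the stated bound on its expected cost. This gives a worst-case bound, with success probability above $2/3$.

**Theorem 5.4.** *For every loopless matroid, given $v$, Estimation over $\mathcal F_\rho$ can be solved with*
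$$\tilde O\Big(\frac{k}{(\gamma+\beta)^2}+\frac1{\beta(\gamma+\beta)}+\frac\rho{\beta^2}\Big)$$
*value oracle calls.*

*Proof.* By Lemmas 5.2 and 5.3, the error in mode I is at most $\gamma|\Delta F_e(\mathbf y)|+3\beta$. We therefore run it with $\beta/3$.

Substitute $s_e\le a_e+2\nu_e$ in (6). By (8), the terms in $a_e$ give the first two summands. The terms in $\nu_e$ contribute
$$O\Big(\big(\textstyle\sum_e\nu_e^2+\max_e\nu_e\big)/\beta^2\Big),$$
which is $O(\rho/\beta^2)$ by (5). ∎

**Theorem 5.5.** *Let $\gamma\le\epsilon$. For every loopless matroid and every non-negative submodular function, Direction can be solved with $\tilde O(n/(\gamma+\beta)^2)$ value oracle calls.*

*Proof.* Run mode II with $U=E$. Since $\gamma+\beta\le2r\beta$, equations (6) and (8) give the stated cost.

The error for $e$ is at most $\gamma(\Delta F_e(\mathbf y)+2\nu_e)+3\beta$. By (5), the errors over any independent set sum to at most $\gamma W+2\gamma+3r\beta\le\gamma W+5\epsilon$.

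Use the parameters $\gamma/10$ and $\beta/10$, which divides this bound by ten, and return an independent set of maximum estimated weight. Its true weight falls short of $W$ by at most $2(\gamma W+5\epsilon)/10\le\gamma W+\epsilon$. ∎

## 6 Discussion and Future Work

The sampling bound of [4] can lose its factor $((\bar d+\underline d)/\bar d)^2$. Its factor $r^2$ is necessary for the additive accuracy used there, and remains necessary with a relative error when $\underline d=\Omega(\bar d)$. For the mixed bound of [3], negative marginal values begin to matter, up to polylogarithmic factors, at $\underline d/\bar d=1/r$ for one marginal and at $\underline d/\bar d=n/r^2$ for all of them. They do not affect the cost of finding a direction.

Our lower bounds concern these two tasks at a given point. They are not lower bounds for maximisation, since an algorithm may need less accurate information, or may choose its points to make estimation easy. It remains open how much work can be shared between the successive points of a continuous greedy trajectory. We have also not optimised the powers of $\ell$, and our lower bounds do not cover ranks below $\ell^7$.
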